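# The optimal approximation exponent for the correction of an infeasible system of Linear Inequalities with fixed coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given an infeasible rational system of $m$ linear inequalities and equations in $n$ variables, we seek the correction of smallest Frobenius norm that makes it feasible and leaves an arbitrary prescribed set of coefficients unchanged. Amaral and Barahona left open both corrections with fixed coefficients and corrections in integers. We prove that polynomially many linear programs determine the optimal value within a factor $O(\sqrt n\log^{3/4}m)$. A randomized algorithm finds a correction of this quality in expected polynomial time. The same factor is achieved for integer corrections, with probability at least $1/2$, provided that only inequalities may be changed. In both cases a factor $n^{1/2-\epsilon}$ is NP-hard, already for $2n+2$ inequalities in which exactly the zeros are fixed. Thus, for $m$ polynomial in $n$, the exponent $1/2$ is optimal unless P = NP. For real corrections measured by the largest entry or the largest row sum, the optimal exponent is $1$ in the same sense. The main tool is a random walk that stays away from given hyperplanes and has small projections on given directions.

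## 1 Introduction

When a linear model turns out to be inconsistent, only some of its coefficients are open to revision. Prices and capacities are estimates, but the zeros of a sparse matrix, the incidence entries of a network and the sign restrictions on the variables are not. Other coefficients count machines or people, and can only change by whole units. A correction that ignores these facts produces a feasible system that no longer describes the application.

Amaral and Barahona [AmBa05] studied the correction of $Ax\le b$ in the Frobenius norm when every coefficient may change, and characterized its local minimizers through the Total Least Squares (TLS). They also formulated a general model, in which a matrix $[E,e]$ says which coefficients are free. They noted that it was open for general $[E,e]$, both for the TLS and for the polyhedral norms treated by Vatolin. Their conclusion names fixed substructures and integrality as the next problems to be studied. In these problems the optimal correction need not have rank one, and the singular value decomposition no longer gives it.

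This paper determines, up to logarithmic factors, how well the general model can be solved in polynomial time in the Frobenius norm. For rational data, any pattern and any mixture of inequalities and equations, we obtain a lower bound on the optimal value and a correction whose norm exceeds it by a factor $O(\sqrt n\log^{3/4}m)$. We also decide exactly whether the infimum is zero and whether any correction exists. A randomized algorithm achieves the same factor for integer corrections if the equations are kept fixed. We then show that a factor $n^{1/2-\epsilon}$ is NP-hard. This lower bound concerns the worst pattern, and particular patterns may be easier. For Vatolin's three norms we obtain the factor $n$ up to logarithms, and prove that its exponent is optimal for two of them.

The paper is arranged as follows. Section 2 reviews earlier work and section 3 states the problem. Section 4 presents the random walk on which the algorithms rest. Section 5 contains the relaxation, the approximation theorems and the hardness results. Section 6 lists what remains open.

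## 2 Work on inconsistent systems with fixed coefficients

Vatolin [Vato92] reduced the correction in certain polyhedral norms to finitely many linear programs when all coefficients are free. Demmel [Demm87] solved the TLS when the free coefficients form one submatrix. For inequalities, Amaral, Júdice and Sherali [AmJS08] gave a global branch-and-bound method, and corrections that preserve zeros are treated in [AmFJ09]. These two methods have no polynomial bound on their running time.

For equations with general weights one has the element-wise weighted TLS [MRPK06], usually solved by local methods; see [GGPS26] for a recent method for the structured distance to singularity. Cifuentes [Cifu21] gave a semidefinite relaxation that is exact when the required correction is small enough, under a regularity condition. We know of no earlier polynomial-time method whose approximation factor depends only on $m$ and $n$ and which covers inequalities with a general pattern.

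More is known for a square matrix and the largest weighted entry. Poljak and Rohn [PoRo93] proved that this distance to singularity is NP-hard to compute, and Coxson and DeMarco [CoDe94] that it is MAX-SNP-hard to approximate. Rump [Rump99] estimated it within a factor linear in the order of the matrix, which in that special case is better than our bound by a logarithmic factor. For uniform weights a constant factor is possible [HaHl16]. If one real parameter may occur in several entries, no approximation is possible at all unless P = NP [Fu97]; our model has independent entries. The bounds in [Rump99] and [HaHl16] use the inverse of the matrix, which has no counterpart for a system of inequalities.

Our rounding theorem is related to the plank theorems of Bang [Bang51] and Ball [Ball91], and to the strong polarization inequality of Martínez and Ortega-Moreno [MaOr26] and its weighted form [GaOP26]. These find a point of a ball that is far from given hyperplanes. Zhang [Zhan26] applied Ball's theorem to a conjecture of Rump. We need in addition to control the projections of the point on many directions, and to compute it. The algorithm borrows from resampling [MoTa10] and from the random walks of discrepancy theory [Bans10, LoMe15]. Its analysis is a discrete form of Tanaka's formula for local time.

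Our relaxation multiplies constraints by nonnegative affine functions, as in [ShAd90, LoSc91]. Products of the solution with the parameters of the correction also appear in [Cifu21].

## 3 Problem formulation

Consider a system $Ax\bowtie b$, where $A\in\mathbb Q^{m\times n}$, $b\in\mathbb Q^m$, $m\ge2$, and each relation in $\bowtie$ is $\le$ or $=$. Put $d=n+1$ and $C=[A,-b]$, with rows $c_i^T$. Let $W=[E,e]\in\mathbb Q^{m\times d}$ be nonnegative, and write $\circ$ for the Hadamard product. A matrix $\Delta\in\mathbb R^{m\times d}$ is a *correction*, with *solution* $y$, if

$$(C+W\circ\Delta)\,y\bowtie 0,\qquad y_d>0. \tag{1}$$

The corrected system is then satisfied by $x=(y_1,\dots,y_n)/y_d$. A zero in $W$ fixes the corresponding coefficient. Particular cases are:

a) all $W_{ij}=1$ and only inequalities, the problem studied in [AmBa05];

b) only equations, the TLS with arbitrary fixed entries and weights;

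c) $W_{ij}=1$ if $C_{ij}\ne0$ and $W_{ij}=0$ otherwise, the correction that preserves zeros.

Linear restrictions on $x$, such as $x\ge0$, are included as rows with zero weights.

Besides the Frobenius norm we use

$$\|\Delta\|_{l_1}=\sum_{i,j}|\Delta_{ij}|,\qquad \|\Delta\|_{l_\infty}=\max_{i,j}|\Delta_{ij}|,\qquad \|\Delta\|_\infty=\max_i\sum_j|\Delta_{ij}|.$$

The infima of these four norms over all corrections are $\omega_F,\omega_{l_1},\omega_{l_\infty},\omega_\infty$. The least Frobenius norm of an integer correction is $\omega_{\mathbb Z}$. The infimum of the empty set is $\infty$. To approximate $\omega$ within $\gamma$ is to compute $\tau$ with $\tau\le\omega\le\gamma\tau$. Running times refer to the binary size of the data, and $\|\cdot\|$ applied to a vector is the Euclidean norm. The table summarizes our results.

| Value | Factor achieved | NP-hard factor |
|---|---|---|
| $\omega_F$ | $O(\sqrt n\log^{3/4}m)$ | $n^{1/2-\epsilon}$ |
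| $\omega_{\mathbb Z}$, equations fixed | $O(\sqrt n\log^{3/4}m)$, randomized | $n^{1/2-\epsilon}$ |
| $\omega_{l_\infty}$ | $O(n\log^{3/4}m)$ | $n^{1-\epsilon}$ |
| $\omega_\infty$ | $O(n\log(n+1)\log^2m)$ | $n^{1-\epsilon}$ |
| $\omega_{l_1}$ | $O(n\log^{3/4}m)$ | every constant, by [AmKa98] |

Let $\mathcal I$ contain the pair $(i,1)$ for every row $i$, and also $(i,-1)$ if row $i$ is an equation. The following criterion goes back to Oettli and Prager [OePr64].

**Theorem 3.1.** *Let $y_d>0$ and let $D\in\mathbb R^{m\times d}$ be nonnegative. There is a correction with solution $y$ and with $|\Delta_{ij}|\le D_{ij}$ for all $i,j$ if and only if*

$$\sigma c_i^Ty\le\sum_jW_{ij}D_{ij}|y_j|\qquad\text{for all }(i,\sigma)\in\mathcal I. \tag{2}$$

Proof - Necessity is the triangle inequality. For sufficiency, leave unchanged the rows that $y$ satisfies. In any other row put $\Delta_{ij}=-\mu_iD_{ij}\,\mathrm{sign}(y_j)$, where $\mu_i=c_i^Ty/\sum_jW_{ij}D_{ij}|y_j|\in[-1,1]$. If the row is an inequality, $\mu_i=1$ works as well. $\diamondsuit$

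We call a norm $\nu$ *explicit* if it is nondecreasing in the absolute values of the coordinates and the inequality $\nu(x)\le a$ is given as the projection of a rational linear system. On $\mathbb R^N$ there is an explicit norm $\pi$, of size polynomial in $N$, with

$$\|x\|\le\pi(x)\le2\|x\|. \tag{3}$$

This is a crude form of the construction in [BeNe01]. Pad $x$ with zeros so that $N=2^k$, $k\ge1$. In the plane, the maximum of $a^Tx$ over the points $a\in(3k)^{-1}\mathbb Z^2$ of the unit disc lies between $(1-\sqrt2/(3k))\|x\|$ and $\|x\|$. Compose this norm along a binary tree of depth $k$ and multiply by $2$. Since $(1-\sqrt2/(3k))^k>1/2$, we obtain (3).

## 4 A random walk that avoids hyperplanes

The cost of changing column $j$ is inversely proportional to $|y_j|$. We therefore need points of an affine family $y=z+Vt$ at which a sum of reciprocals is small. For $V=I$ and $z=0$, the sum $\sum_jy_j^{-2}$ is at least $d^2$ on the unit ball, and it is typically of order $d^2$ for a standard Gaussian $t$. The next theorem reduces it to order $d$, up to a logarithmic factor, for arbitrary $V$ and $z$. The projections of $t$ remain as small as those of a Gaussian vector.

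**Theorem 4.1.** *Let $V\in\mathbb Q^{d\times d}$ have rows $v_j^T$, and let $J=\{j:V_{jj}>0\}$. Let $z,g_1,\dots,g_Q\in\mathbb Q^d$, and let $\lambda$ be a positive integer with $2^{\lambda^2}\ge8Q$. Put $c_0=2^{25}$. There is $t\in\mathbb Q^d$ such that $y=z+Vt$ satisfies*

$$g_i^Tt\le3\lambda\|g_i\|\qquad(i=1,\dots,Q), \tag{4}$$

$$|y_j|\ge\frac{V_{jj}^2}{c_0\lambda\|v_j\|}\qquad(j\in J), \tag{5}$$

$$\sum_{j\in J}\frac{V_{jj}^2}{y_j^2}\le c_0\lambda d. \tag{6}$$

*A randomized algorithm finds such a $t$, of polynomial size, in expected time polynomial in $\lambda$ and the size of the data.*

Proof - *Normalization.* For $j\in J$ choose a rational $R_j$ with $\|v_j\|\le R_j\le2\|v_j\|$. Let $P$ have $j$-th column $v_j/R_j$ for $j\in J$, and zero columns elsewhere. Put $B=\frac12I+\frac1{4d}P$. The spectral norm of $P$ is at most $\sqrt d$, so the singular values of $B$ lie in $[1/4,3/4]$.

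We look for $t$ in the form $t=Bs$. For $j\in J$,

$$\alpha_j:=\frac{y_j}{R_j}=\frac{z_j}{R_j}+u_j^Ts,\qquad u_j=\frac{B^Tv_j}{R_j},\qquad \frac18\le\|u_j\|\le1.$$

The $j$-th coordinate of $u_j$ is

$$r_j=\frac{V_{jj}}{2R_j}+\frac{\|v_j\|^2}{4dR_j^2}\ge\max\Big\{\frac{V_{jj}}{2R_j},\frac1{16d}\Big\}. \tag{7}$$

Define

$$\kappa=\frac1{96\lambda},\qquad \delta_j=\kappa r_j^2,\qquad h=\frac{\kappa}{256d^3},\qquad \psi_j(\alpha)=\frac{\delta_j}{\alpha^2+\delta_j^2}.$$

By (7), $dh\le\delta_j$.

*The walk.* A *step in coordinate $k$* adds $\pm h$ to $s_k$, with an independent fair sign. Start from $s=0$ and repeat the following.

1. If $|\alpha_j|\le\delta_j$ for some $j\in J$, make one step in the first such coordinate $j$. This is a *local round* for $j$.
2. Otherwise, if $\sum_{j\in J}\psi_j(\alpha_j)>2^{15}d$, make one step in each of the coordinates $1,\dots,d$. This is a *global round*.
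3. Otherwise stop.

Abandon the walk as soon as it has completed $h^{-2}$ global rounds, or $30dh^{-2}$ rounds in all. The number of steps is thus polynomially bounded, and all operations are rational.

Suppose the walk stops by rule 3. Then $|\alpha_j|>\delta_j$ for all $j\in J$. By (7), $|y_j|>\kappa V_{jj}^2/(4R_j)$, which gives (5). Moreover,

$$\frac{V_{jj}^2}{y_j^2}\le\frac{4r_j^2}{\alpha_j^2}\le\frac8\kappa\,\psi_j(\alpha_j).$$

Summing gives (6), because $768\cdot2^{15}<c_0$. It remains to prove that, with probability at least $1/2$, the walk is not abandoned and (4) holds. Both events can be checked, so repetition will finish the proof.

All quantities below are taken at the end of the walk, however it ends. Let $T_k$ be $h^2$ times the number of steps in coordinate $k$. Let $T_0\le1$ be $h^2$ times the number of global rounds.

Call a random variable *admissible* if it has the form

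$$X=\sum_{\text{steps}}\xi\,w_k\,(\pm h).$$

Here $w$ is a fixed vector with $\|w\|\le1$, $k$ and $\pm h$ are the coordinate and the increment of the step, and $\xi\in[-1,1]$ is determined before the step. Such an $X$ is the final value of a martingale whose squared increments add up to at most $S=\sum_kw_k^2T_k$.

*Local time.* Let $\phi_j$ be a primitive of $\arctan(\alpha/\delta_j)$, so that $\phi_j''=\psi_j$ and $|\phi_j'|\le2$. During a round, $\alpha_j$ stays within $dh\le\delta_j$ of its value $\bar\alpha_j$ at the start of the round. On that interval $\psi_j\ge\psi_j(\bar\alpha_j)/3$.

By Taylor's formula, a step in coordinate $k$ therefore increases $\phi_j(\alpha_j)$ by at least

$$\phi_j'(\alpha_j)\,u_{jk}(\pm h)+\tfrac16\psi_j(\bar\alpha_j)\,u_{jk}^2h^2.$$

Sum this over all steps. The total increase of $\phi_j(\alpha_j)$ is at most $2|u_j^Ts|$, so

$$\Lambda_j:=\sum_{\text{steps}}\psi_j(\bar\alpha_j)u_{jk}^2h^2\le12\,(|X_j|+|Y_j|), \tag{8}$$

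where $X_j=u_j^Ts$ and $Y_j=\sum_{\text{steps}}\frac12\phi_j'(\alpha_j)u_{jk}(\pm h)$ are admissible.

In a local round for $j$ we have $\psi_j(\bar\alpha_j)\ge1/(2\delta_j)$, so the round adds at least $h^2/(2\kappa)$ to $\Lambda_j$. A global round adds $h^2\sum_j\psi_j(\bar\alpha_j)\|u_j\|^2\ge2^9dh^2$ to $\sum_j\Lambda_j$. Hence

$$T_j\le1+24\kappa\,(|X_j|+|Y_j|)\quad(j\in J),\qquad 2^9d\,T_0\le\sum_{j\in J}\Lambda_j. \tag{9}$$

For $k\notin J$ we have $T_k=T_0\le1$.

*Exponential moments.* Put $\Gamma=\max_{1\le k\le d}\mathbb E\,e^{2\lambda^2T_k}$. It is finite because the number of steps is bounded.

Let $X$ be admissible. Since $\cosh x\le e^{x^2/2}$, we have $\mathbb E\,e^{2\lambda X-2\lambda^2S}\le1$. By convexity, $\mathbb E\,e^{2\lambda^2S}\le\Gamma$. The Cauchy–Schwarz inequality then gives

$$\mathbb E\,e^{\lambda X}\le\sqrt\Gamma,\qquad \mathbb E\,e^{\lambda|X|}\le2\sqrt\Gamma. \tag{10}$$

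By (9) and the choice of $\kappa$, for $j\in J$,

$$e^{2\lambda^2T_j}\le e^{2\lambda^2}e^{\lambda(|X_j|+|Y_j|)/2}\le\tfrac12e^{2\lambda^2}\big(e^{\lambda|X_j|}+e^{\lambda|Y_j|}\big).$$

Taking expectations yields $\Gamma\le2e^{2\lambda^2}\sqrt\Gamma$, a bound that also covers the coordinates outside $J$. Therefore

$$\sqrt\Gamma\le2e^{2\lambda^2}. \tag{11}$$

*The probability of failure.* For $g_i\neq0$ the variable $g_i^Tt/\|g_i\|$ is admissible. By (10) and (11) it exceeds $3\lambda$ with probability at most $2e^{-\lambda^2}\le1/(4Q)$. So (4) fails with probability at most $1/4$.

By Jensen's inequality and (11), $\mathbb E\,T_k\le2+\ln2<3$. Every admissible $X$ thus has $\mathbb E X^2\le3$ and $\mathbb E|X|\le2$. From (8) we get $\mathbb E\Lambda_j\le48$, and from (9) we get $\mathbb E\,T_0\le48/2^9<1/10$.

The walk is abandoned only if $T_0=1$ or $\sum_{k=1}^dT_k\ge30d$. By Markov's inequality each of these events has probability at most $1/10$. The total probability of failure is less than $1/2$. $\diamondsuit$

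## 5 An inconsistent problem with fixed coefficients

Throughout this section $\lambda$ is the least positive integer with $2^{\lambda^2}\ge8(2m+1)$, and

$$\gamma=16\sqrt{c_0\lambda^3d}=O(\sqrt n\log^{3/4}m).$$

We use Theorem 4.1 in the following way. Suppose that $z_d=1$ and $\|v_d\|\le1$. Apply the theorem with $4\lambda z$ in place of $z$, taking as the $g$'s the vector $-v_d$ and the vectors $\sigma V^Tc_i$ for $(i,\sigma)\in\mathcal I$. The resulting $y=4\lambda z+Vt$ satisfies (5), (6) and

$$y_d\ge\lambda>0,\qquad \sigma c_i^Ty\le4\lambda\big(\sigma c_i^Tz+\|V^Tc_i\|\big)\quad\text{for all }(i,\sigma)\in\mathcal I. \tag{12}$$

### 5.1 Linear relaxations

Let $\nu$ be an explicit norm on $\mathbb R^m$. Write $\Delta_j$ for the $j$-th column of $\Delta$, and put

$$\|\Delta\|_\nu=\Big(\sum_j\nu(\Delta_j)^2\Big)^{1/2}.$$

For $\tau>0$ let $L_\nu(\tau)$ be the following system in $z\in\mathbb R^d$, $V\in\mathbb R^{d\times d}$ and $U\in\mathbb R^{m\times d}$:

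$$\begin{aligned}
&\sigma c_i^Tz+\pi(V^Tc_i)\le\sum_jW_{ij}U_{ij} &&\text{for }(i,\sigma)\in\mathcal I,\\
&\nu(U_j)\le4\tau V_{jj} &&\text{for }j=1,\dots,d,\\
&z_d=1,\qquad \pi(v_d)\le1,\qquad U\ge0.
\end{aligned} \tag{13}$$

With the auxiliary variables of $\pi$ and $\nu$, this is a linear system of polynomial size. The matrix $V$ stands for the product of a solution with the signed vector of column costs, neither of which is known.

**Theorem 5.1.** *If there is a correction with $\|\Delta\|_\nu\le\tau$, then $L_\nu(\tau)$ is feasible. If $\tau$ is rational and $L_\nu(\tau)$ is feasible, then a rational correction with $\|\Delta\|_\nu\le\gamma\tau$, and a solution for it, can be found in expected polynomial time.*

Proof - Let $\Delta$ be a correction with $\|\Delta\|_\nu\le\tau$, and scale its solution so that $y_d=1$. Define

$$\rho_j=\frac{\mathrm{sign}(y_j)\,\nu(\Delta_j)}{2\tau},\qquad z=y,\qquad V=y\rho^T,\qquad U_{ij}=2|\Delta_{ij}y_j|.$$

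Then $\|\rho\|\le1/2$, so $\pi(v_d)=\pi(\rho)\le1$. By Theorem 3.1,

$$\sigma c_i^Tz+\pi(V^Tc_i)\le\sigma c_i^Ty+|c_i^Ty|=2\max\{\sigma c_i^Ty,0\}\le\sum_jW_{ij}U_{ij}.$$

Also $\nu(U_j)=2|y_j|\nu(\Delta_j)=4\tau V_{jj}$. Thus (13) holds.

Conversely, compute a rational solution of (13) and obtain $y$ as in (12). For $j\notin J$ we have $U_j=0$, and we put $D_j=0$. For $j\in J$ we have $y_j\ne0$ by (5), and we put $D_j=4\lambda U_j/|y_j|$. By (3), (12) and (13), condition (2) holds. Theorem 3.1 gives a rational correction, and by (6)

$$\|\Delta\|_\nu^2\le\|D\|_\nu^2\le256\lambda^2\tau^2\sum_{j\in J}\frac{V_{jj}^2}{y_j^2}\le\gamma^2\tau^2.\qquad\diamondsuit$$

The largest row sum does not separate by columns and needs another relaxation. Let $L'(\tau)$ be the following system in $z\in\mathbb R^d$ and $Y\in\mathbb R^{d\times d}$:

$$\begin{aligned}
&\sigma c_i^Tz+\max_k|(Y^Tc_i)_k|\le2\tau\sum_jW_{ij}Y_{jj} &&\text{for }(i,\sigma)\in\mathcal I,\\
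&|Y_{jk}|\le Y_{jj} &&\text{for all }j,k,\\
&z_d=1,\qquad Y_{dd}\le1.
\end{aligned} \tag{14}$$

**Theorem 5.2.** *The statements of Theorem 5.1 hold for $L'(\tau)$ and the norm $\|\Delta\|_\infty$, with $\gamma$ replaced by $O(n\log(n+1)\log^2m)$.*

Proof - Given a correction with $\|\Delta\|_\infty\le\tau$ and $y_d=1$, take $z=y$ and $Y=y\,\mathrm{sign}(y)^T$. The verification of (14) is the same as above.

Conversely, take a rational solution of (14). Put

$$a_{ij}=W_{ij}Y_{jj},\qquad a_i=\sum_ja_{ij},\qquad \ell=\lceil\log_2(4m)\rceil,\qquad H=\sum_{k=1}^d\frac1k.$$

We first find $k_1,\dots,k_d\in\{1,\dots,d\}$ such that

$$\sum_j\frac1{k_j}\le4H,\qquad \max_j\frac{a_{ij}}{k_j}\ge\frac{a_i}{d(\ell+1)}\quad\text{for all }i. \tag{15}$$

Choose the $k_j$ independently and uniformly. The first condition fails with probability at most $1/4$. If $a_i>0$, index $j$ meets the second condition for row $i$ with probability

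$$\min\Big\{1,\ \frac1d\big\lfloor d(\ell+1)a_{ij}/a_i\big\rfloor\Big\}.$$

Either one of these probabilities is $1$, or their sum is at least $\ell$. So row $i$ fails with probability at most $e^{-\ell}\le1/(4m)$. Hence (15) holds with probability at least $1/2$, and we repeat until it does.

Choose rational $\theta_j>0$ with $1/(16Hk_j)\le\theta_j^2\le1/(4Hk_j)$, and put $V=Y\,\mathrm{diag}(\theta)$. Since $\|\theta\|\le1$,

$$\|V^Tc_i\|\le\max_k|(Y^Tc_i)_k|,\qquad \|v_j\|\le Y_{jj},\qquad V_{jj}=\theta_jY_{jj}.$$

By (12) and (5) we obtain $y$ with $y_d>0$, with $\sigma c_i^Ty\le8\lambda\tau a_i$, and with $|y_j|\ge\theta_j^2Y_{jj}/(c_0\lambda)$ for all $j$. By (15),

$$\max_jW_{ij}|y_j|\ge\frac{a_i}{16c_0\lambda Hd(\ell+1)}.$$

Thus (2) holds for a matrix $D$ with one nonzero entry in each row, equal to $128c_0\lambda^2Hd(\ell+1)\tau$. $\diamondsuit$

### 5.2 Approximation of the optimal correction

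We can now prove the main result.

**Theorem 5.3.** *Let $C$ and $W\ge0$ be rational, and let $\bowtie$ be arbitrary.*

*a) A deterministic polynomial-time algorithm decides whether $\omega_F=0$, $\omega_F=\infty$ or $0<\omega_F<\infty$. In the last case it computes a rational $\tau$ with*

$$\tau\le\omega_F\le4\gamma\tau,\qquad \gamma=O(\sqrt n\log^{3/4}m).$$

*b) In that case a randomized algorithm, with expected polynomial running time, returns a rational correction with $\|\Delta\|_F\le4\gamma\tau$ and a solution for it. If $\omega_F=0$, it returns one of norm at most $\epsilon$, for any rational $\epsilon>0$ given as part of the input.*

*c) The same statements hold for $\omega_{l_1}$ and $\omega_{l_\infty}$ with the factor $O(n\log^{3/4}m)$, and for $\omega_\infty$ with the factor $O(n\log(n+1)\log^2m)$.*

Proof - Let $\omega_\nu$ be the infimum of $\|\Delta\|_\nu$ over all corrections. Write $L_\nu(\tau)$ as a system of linear inequalities whose coefficients are affine functions of $\tau$ with integer coefficients.

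A feasible linear system has a solution that is defined by a nonsingular square subsystem, the other variables being zero. By Cramer's rule, feasibility therefore depends only on the signs of the minors of the augmented matrix. These minors are integer polynomials in $\tau$ whose degrees and coefficient lengths are polynomially bounded. By Cauchy's bound on roots we can compute an integer $\beta$, polynomially bounded, such that all positive roots of the nonzero minors lie in $(2^{-\beta},2^\beta)$. So the feasibility of $L_\nu(\tau)$ is constant on $(0,2^{-\beta}]$ and on $[2^\beta,\infty)$.

Test $L_\nu(2^k)$ for $k=-\beta,\dots,\beta$, and apply Theorem 5.1.

- If $L_\nu(2^\beta)$ is infeasible, there is no correction.
- If $L_\nu(2^{-\beta})$ is feasible, then $L_\nu(\tau)$ is feasible for all small $\tau>0$. Hence $\omega_\nu=0$, and a suitably small $\tau$ gives a correction of norm at most $\epsilon$.
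- Otherwise there is $k$ with $L_\nu(2^k)$ infeasible and $L_\nu(2^{k+1})$ feasible. Then $\omega_\nu\ge2^k$, and we can find a correction with $\|\Delta\|_\nu\le\gamma2^{k+1}$.

For $\nu=\pi$ we have $\|\Delta\|_F\le\|\Delta\|_\nu\le2\|\Delta\|_F$. This proves a) and b), with $\tau=2^{k-1}$.

If $\nu$ is the $l_1$ norm of vectors, then $\|\Delta\|_\nu\le\|\Delta\|_{l_1}\le\sqrt d\,\|\Delta\|_\nu$. If $\nu$ is the $l_\infty$ norm, then $\|\Delta\|_{l_\infty}\le\|\Delta\|_\nu\le\sqrt d\,\|\Delta\|_{l_\infty}$. For $\omega_\infty$, perform the same search with $L'(\tau)$ and use Theorem 5.2. This proves c). $\diamondsuit$

### 5.3 Integer corrections

Rounding an arbitrary good real correction is not enough, since it may consist of tiny changes in a great many entries. We control the sum of the changes through the choice of $\nu$. We control the number of changed rows by fixing a random sample of rows, as in the $\epsilon$-net arguments of [HaWe87, Clar95].

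**Theorem 5.4.** *Let the data be rational, and suppose that $W$ vanishes on every row that is an equation. A randomized algorithm with expected polynomial running time decides whether an integer correction exists, and returns one if it does. With probability at least $1/2$, its Frobenius norm is $O(\sqrt n\log^{3/4}m)\,\omega_{\mathbb Z}$.*

Proof - We first show how to round a correction $\Delta$ with solution $y$. Leave unchanged the rows of the original system that $y$ satisfies, which include all equations. Let $k(y)$ be the number of remaining rows, and let $i$ be one of them.

Put $f_j=|\Delta_{ij}|-\lfloor|\Delta_{ij}|\rfloor$ and $k=\lceil\sum_jf_j\rceil$. Let $D_{ij}=\lfloor|\Delta_{ij}|\rfloor+1$ for the $k$ indices $j$ with the largest values $W_{ij}|y_j|$, and let $D_{ij}=\lfloor|\Delta_{ij}|\rfloor$ for the others. Then

$$\sum_jW_{ij}D_{ij}|y_j|\ge\sum_jW_{ij}|\Delta_{ij}||y_j|.$$

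So the integers $\Delta'_{ij}=-D_{ij}\,\mathrm{sign}(y_j)$ correct row $i$. Since $\sum_jD_{ij}^2\le2\sum_j\Delta_{ij}^2+2k$, summing over the rows gives

$$\|\Delta'\|_F^2\le2\|\Delta\|_F^2+2\|\Delta\|_{l_1}+2k(y). \tag{16}$$

In particular, an integer correction exists if and only if a real one does. If the original system is feasible we return $0$. Otherwise $\omega_{\mathbb Z}\ge1$. Theorem 5.3 and the rounding above then either show that there is no correction, or give an integer one of norm at most $2^\beta$, with $\beta$ polynomially bounded.

For each $\tau=1,2,4,\dots,2^\beta$ proceed as follows. Fix each row independently with probability $1/(4\tau^2)$, by setting its weights to zero. Take the explicit norm

$$\nu(x)=\max\Big\{\pi(x),\ \frac1\tau\sum_i|x_i|\Big\}.$$

If $L_\nu(2\tau)$ is feasible for the new weights, compute a correction by Theorem 5.1, set its entries of zero weight to zero, and round it. At the end return the best integer correction found.

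Consider the value of $\tau$ with $\omega_{\mathbb Z}\le\tau<2\omega_{\mathbb Z}$, and let $\Delta^*$ be an optimal integer correction. It changes at most $\tau^2$ rows, so with probability at least $3/4$ none of them is fixed. By integrality,

$$\sum_i|\Delta^*_{ij}|\le\|\Delta_j^*\|^2\le\tau\|\Delta_j^*\|,$$

and hence $\|\Delta^*\|_\nu\le2\tau$. In this event $L_\nu(2\tau)$ is feasible. We then obtain a correction with $\|\Delta\|_\nu\le2\gamma\tau$, whose solution $y$ satisfies all fixed rows. Therefore

$$\|\Delta\|_F^2\le4\gamma^2\tau^2,\qquad \|\Delta\|_{l_1}\le2\sqrt d\,\gamma\tau^2.$$

Homogeneous halfspaces in $\mathbb R^d$ have VC dimension $d$. By Sauer's lemma there are at most $(m+1)^d$ sets of the form $\{i:c_i^Ty>0\}$. A given set with at least $4\tau^2(d\ln(m+1)+2)$ elements contains no sampled row with probability at most $e^{-2}(m+1)^{-d}$. So, with probability at least $1-e^{-2}$, every $y$ that satisfies the fixed rows has

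$$k(y)\le4\tau^2(d\ln(m+1)+2).$$

Both events hold with probability at least $3/4-e^{-2}>1/2$. Then (16) gives $\|\Delta'\|_F^2=O(\gamma^2\tau^2)$. $\diamondsuit$

The hypothesis on the equations cannot be removed unless P = NP. Take the equation $x_j=0$ with only its right-hand side free, and the equation $0\cdot x_j=1$ with only the coefficient of $x_j$ free. After an integer correction they say that $x_j$ and $1/x_j$ are integers, that is, $x_j=\pm1$. Adding a fixed equation $\sum_ja_jx_j=0$ encodes Partition [GaJo79]. So it is NP-hard even to decide whether a system of equations has an integer correction.

### 5.4 Limits on the approximation

The next reduction starts from the encoding of Max-Cut by Poljak and Rohn [PoRo93]. We amplify its gap with long chains of constraints. Many small changes along a chain can multiply a number by a large positive factor, whereas changing its sign requires one large change.

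**Theorem 5.5.** *Fix $\epsilon>0$. Consider infeasible systems of $m=2n+2$ inequalities with integer data, where $W_{ij}=1$ if $C_{ij}\ne0$ and $W_{ij}=0$ otherwise.*

*a) It is NP-hard to approximate $\omega_F$ or $\omega_{\mathbb Z}$ within $n^{1/2-\epsilon}$, and $\omega_{l_\infty}$ or $\omega_\infty$ within $n^{1-\epsilon}$.*

*b) Under the Exponential Time Hypothesis, no deterministic polynomial-time algorithm achieves the factors $\sqrt n/\log^2n$ and $n/\log^2n$, respectively, for all large $n$.*

Proof - Take a multigraph without loops, with $n_0$ vertices and $m_0$ edges, and an integer $1\le K\le m_0$. Put $q=n_0+m_0+1$. Deciding whether some cut has at least $K$ edges is NP-hard [GaJo79]. Under the Exponential Time Hypothesis it cannot be done in time $2^{o(q)}$, by sparsification [ImPZ01] and the standard reduction of linear size from 3-SAT.

Let $\xi\in\mathbb R^q$ consist of a variable $x_0$, a variable $x_v$ for each vertex and a variable $w_e$ for each edge. The variable $x_0$ plays the role of $y_d$. Consider the following $q$ pairs $(f,g)$ of linear forms in $\xi$:

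$$(x_0,\ x_v)\ \text{ for each vertex }v,\qquad (x_u-x_v,\ w_e)\ \text{ for each edge }e=uv,\qquad \Big(\sum_ew_e,\ (2K-1)x_0\Big).$$

Let $M=7q^2$, and let $N\ge\ln(12q)$ be an integer. For each pair introduce new variables $\eta_0,\dots,\eta_N$ and the equations

$$M(\eta_0-f+g)=0,\qquad \eta_l-\eta_{l-1}=0\quad(l=1,\dots,N),\qquad M(\eta_N-f-g)=0. \tag{17}$$

There are $d=q(N+2)$ variables and as many equations. Write each equation as two opposite inequalities. The system forces $g=0$ in every pair, hence $x_0=0$, so it is infeasible.

*Suppose that some cut has at least $K$ edges.* Put $\theta=1-1/(6K)$ and $x_0=1$. Put $x_v=\pm\theta$ according to the side of $v$. Put $w_e=2\theta^2$ on the edges of the cut and $w_e=0$ elsewhere. Since $2K\theta^3\ge2K-1$, every pair satisfies $|g|\le\theta|f|$.

If $f=0$, set the variables of the chain to zero. Otherwise $(f+g)/(f-g)$ lies in $[1/(12K),12K]$. Let $\varrho$ be its positive $N$-th root, and put $\eta_l=(f-g)\varrho^l$. The first and last equations of (17) hold. The others hold after changing the coefficient of $\eta_{l-1}$ by

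$$|\varrho-1|\le\frac{2\ln(12q)}N.$$

At most $2qN$ entries are changed, no two in the same row. Hence

$$\omega_F\le2\sqrt{\frac{2q}N}\,\ln(12q),\qquad \omega_{l_\infty}\le\omega_\infty\le\frac{2\ln(12q)}N. \tag{18}$$

*Suppose that every cut has at most $K-1$ edges.* We claim that every correction has an entry of absolute value greater than $1/2$. Assume otherwise, and scale the solution so that $x_0=1$. By Theorem 3.1, every row satisfies

$$|c_i^Ty|\le\tfrac12\sum_{j:\,C_{ij}\ne0}|y_j|.$$

In particular $|\eta_l-\eta_{l-1}|\le\frac12(|\eta_l|+|\eta_{l-1}|)$, so all variables of a chain have the same sign. Put $\zeta=\|\xi\|_1/(2M)>0$. The two ends of the chain give

$$|\eta_0-(f-g)|\le\frac{|\eta_0|}{2M}+\zeta,\qquad |\eta_N-(f+g)|\le\frac{|\eta_N|}{2M}+\zeta.$$

So $f-g$ and $f+g$ are both at least $-\zeta$, or both at most $\zeta$. In either case $|g|\le|f|+\zeta$.

The vertex pairs now give $|x_v|\le1+\zeta$. The convex function $\sum_{uv}|x_u-x_v|$ attains its maximum over this cube at a vertex of the cube, so the edge pairs give

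$$\sum_e|w_e|\le(2K-2)(1+\zeta)+m_0\zeta.$$

The last pair gives $2K-1\le\sum_e|w_e|+\zeta$, and it follows that $1\le3q\zeta$. The same bounds give $\|\xi\|_1\le3q(1+\zeta)$. Therefore

$$14q^2\zeta=\|\xi\|_1\le3q(3q\zeta+\zeta)\le12q^2\zeta,$$

a contradiction. Thus $\omega_F$, $\omega_{l_\infty}$ and $\omega_\infty$ are all at least $1/2$.

Since $n+1=q(N+2)$, comparison with (18) shows that the gap between the two cases is

$$\Omega\Big(\frac{\sqrt n}{q\log q}\Big)\ \text{ for }\omega_F,\qquad \Omega\Big(\frac n{q\log q}\Big)\ \text{ for }\omega_{l_\infty}\text{ and }\omega_\infty.$$

For $\omega_{\mathbb Z}$, multiply $C$ by $N$. In the first case, round up the absolute values of the scaled changes and choose their signs as in Theorem 3.1, with $\mu_i=1$. This gives an integer correction with at most $2qN$ nonzero entries, each at most $3\ln(12q)$ in absolute value. In the second case every correction has norm at least $N/2$. The gap has the same order as for $\omega_F$.

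Taking $N=q^a$, with a fixed integer $a\ge2/\epsilon$, proves a). Taking $N=2^{\lceil q/\log_2q\rceil}$ gives instances of size $2^{o(q)}$ with $q\log q=o(\log^2n)$, which proves b). $\diamondsuit$

For $\omega_{l_1}$ the chains give no gap. However, start from a fixed linear system and add the equations $x_j=0$, each with only the coefficient of $x_j$ free and of weight $1$. Such a row costs $1$ if $x_j\ne0$, and nothing otherwise. So $\omega_{l_1}$ is the least number of nonzero variables in a solution. Amaldi and Kann [AmKa98] proved that this number is NP-hard to approximate within any constant factor.

## 6 Conclusion and further work

We studied the correction of an infeasible rational linear system when an arbitrary set of coefficients is fixed. For $m$ polynomial in $n$, and unless P = NP, the best exponent of $n$ in a polynomial-time approximation factor is $1/2$ for the Frobenius norm. It is $1$ for the largest entry and for the largest row sum. The exponent $1/2$ also holds for integer corrections of inequalities, for randomized algorithms and unless NP is contained in BPP. The lower bounds produced by our algorithm come from linear programs and are valid for the global optimum, so they can be used in a tree search.

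Several questions remain. For the norm $l_1$ we have not determined the optimal exponent. The logarithmic factors in the upper and lower bounds do not match, and we do not know whether the dependence on $m$ can be removed. The random walk has not been derandomized, and its constants were chosen to shorten the proof, with no regard to practical speed. Finally, Theorem 5.5 concerns the worst pattern, and it would be useful to know the best factor for each individual $[E,e]$.
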